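\documentclass[conference, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bfd}{{\boldsymbol d}}
\newcommand{\bfe}{{\boldsymbol e}}
\newcommand{\bfm}{{\boldsymbol m}}
\newcommand{\bfp}{{\boldsymbol p}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfz}{{\boldsymbol z}}

\title{Sequence Reconstruction for Sticky Insertion/Deletion Channels: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $(t,s)$-sticky-insdel channel alters the run lengths of a sequence by at most $t$ sticky-insertions and at most $s$ sticky-deletions. Pham, Chee, Cai and Vu determined how many distinct outputs of this channel are needed to identify an arbitrary input with $r$ runs. We give a short, self-contained proof of their theorem for all $t,s\ge0$, all $r\ge1$ and every alphabet with at least two symbols. We cut the error ball into arithmetic progressions and count them by their points on a coordinate hyperplane. This one count gives both the lower and the upper bound. We also show that, given the required number of outputs, each run length of the input is a fixed order statistic of the received lengths of that run.
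\end{abstract}

\section{Introduction}
Sticky errors lengthen or shorten the runs of a sequence without creating or destroying a run. In Levenshtein's reconstruction problem \cite{Lev01}, the receiver holds several distinct corrupted copies of one sequence, and the question is how many copies guarantee that the sequence is determined. Yehezkeally and Schwartz \cite{YS} studied this question for uniform tandem duplications, which include sticky-insertions. Pham, Chee, Cai and Vu \cite[Theorem~2]{PCCV} found the exact answer when sticky-insertions and sticky-deletions occur together.

Their proof, the only one we know of, has three parts. The size of the error ball is found by induction and a two-variable generating function. The lower bound comes from estimating the intersection of two particular balls slice by slice. The upper bound comes from deriving three conditions on the frequencies of the received run lengths and showing that only one candidate can meet them.

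In this work, we obtain both bounds from one observation. If a finite set is cut into maximal progressions of difference $\bfd$, then its translate by $\bfd$ misses exactly one point of each progression. For the error ball, each progression meets a suitable coordinate hyperplane at most once, and exactly once when $\bfd$ is a unit vector. Hence the largest intersection has the size of the ball minus the size of its central slice. One application of inclusion--exclusion gives these sizes.

The run-length reduction, the slicing of the ball by one coordinate, the formulas and the choice of an extremal pair of equal length all come from \cite{PCCV}, and we prove what we use of them. The error ball was studied earlier by Kova\v{c}evi\'c \cite[Lemma~1.2]{Kov}, who gave a different expression for its size. The overlap of a set with its translates is known as its covariogram \cite{Mat75,AL}, and measuring it along lines parallel to the shift is a classical device in convex geometry. Our contribution is the proof obtained by applying this device here, together with the decoder of Section~\ref{sc:algorithm}.

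\section{Preliminaries}\label{sc:prelim}
We write $\NN=\{0,1,\ldots\}$, $\ZZ_+=\{1,2,\ldots\}$ and $[r]=\{1,\ldots,r\}$, and $\bfe_j$ for the $j$-th unit vector. For an integer $z$, put $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

Fix an alphabet of size $q\ge2$, and let $J_r^*$ be the set of sequences with exactly $r$ runs. Each $\bfx\in J_r^*$ has a unique form $c_1^{u_1}\cdots c_r^{u_r}$ with $c_i\ne c_{i+1}$ and $u_i\ge1$. We call $c_1,\ldots,c_r$ its \emph{run symbols} and put $\phi(\bfx)=(u_1,\ldots,u_r)$. A \emph{sticky-insertion} increases some $u_i$ by one, and a \emph{sticky-deletion} decreases some $u_i\ge2$ by one. The ball $\cB_{t,s}(\bfx)$ consists of the sequences reachable from $\bfx$ by at most $t$ operations of the first kind and at most $s$ of the second. The least number of distinct outputs that always determines the input is\footnote{This is the convention of Section~IV and Theorem~2 of \cite{PCCV}. Section~II of that paper uses the same symbol without the added $1$.}
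\[
N_{t,s}(r)=1+\max_{\bfx,\bfx'\in J_r^*,\ \bfx\ne\bfx'}|\cB_{t,s}(\bfx)\cap\cB_{t,s}(\bfx')|.
\]

Define the \emph{error ball}
\[
\cE=\cE_{t,s}(r)=\Big\{\bfz\in\ZZ^r:\ \sum_{i=1}^r z_i^+\le t,\ \ \sum_{i=1}^r z_i^-\le s\Big\}.
\]
The channel keeps the run symbols and changes $\bfu=\phi(\bfx)$ by a vector of $\cE$. Conversely, it can reach any positive vector of $\bfu+\cE$ by moving each run length directly to its target. Thus $\phi$ maps $\cB_{t,s}(\bfx)$ bijectively onto $(\bfu+\cE)\cap\ZZ_+^r$.

Sequences with different run symbols have disjoint balls. If $\bfx\ne\bfx'$ have the same run symbols, then $\bfd=\phi(\bfx')-\phi(\bfx)$ is nonzero, and translating by $-\bfu$ gives
\begin{equation}\label{eq:reduction}
|\cB_{t,s}(\bfx)\cap\cB_{t,s}(\bfx')|\le|\cE\cap(\cE+\bfd)|.
\end{equation}
Equality holds if all $u_i\ge s+1$, because then $\bfu+\cE\subseteq\ZZ_+^r$.

\section{Size of the error ball}\label{sc:size}
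For $t,s,r\in\NN$, define as in \cite{PCCV}
\begin{equation}\label{eq:A}
A_{t,s}(r)=\sum_{i=0}^{\min(t,s,r)}(-1)^i\binom ri\binom{r+t-i}{r}\binom{r+s-i}{r}.
\end{equation}
In particular $A_{t,s}(0)=1$, which counts the empty vector.

\begin{lemma}\label{lm:size}
For all $t,s,r\in\NN$, we have $|\cE_{t,s}(r)|=A_{t,s}(r)$.
\end{lemma}
\begin{IEEEproof}
Consider the pairs $(\bfp,\bfm)\in\NN^r\times\NN^r$ with $\sum_j p_j\le t$ and $\sum_j m_j\le s$. There are $\binom{r+t}{r}\binom{r+s}{r}$ of them. Taking positive and negative parts identifies $\cE_{t,s}(r)$ with the pairs in which no index $j$ has both $p_j>0$ and $m_j>0$. The number of pairs in which both entries are positive at $i$ prescribed indices is $\binom{r+t-i}{r}\binom{r+s-i}{r}$ if $i\le\min(t,s)$, as we see by subtracting one from those entries. For larger $i$ it is zero. Inclusion--exclusion gives \eqref{eq:A}.
\end{IEEEproof}

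Fixing one coordinate of $\bfz\in\cE$ uses part of one error budget and leaves an error ball in the other $r-1$ coordinates. So, for every $j\in[r]$,
\begin{equation}\label{eq:slices}
\begin{aligned}
|\{\bfz\in\cE:z_j<0\}|&=L:=\sum_{i=1}^sA_{t,s-i}(r-1),\\
|\{\bfz\in\cE:z_j=0\}|&=A_{t,s}(r-1),\\
|\{\bfz\in\cE:z_j>0\}|&=R:=\sum_{i=1}^tA_{t-i,s}(r-1).
\end{aligned}
\end{equation}

\section{Minimum number of distinct outputs}\label{sc:main}
We now prove the main theorem of \cite{PCCV}. The lower bound there uses two inputs of the same length, so we include that refinement in the statement.

\begin{theorem}\label{thm:main}
For all $q\ge2$, $t,s\ge0$ and $r\ge1$, we have $N_{t,s}(r)=M$, where
\[
M=\sum_{i=1}^tA_{t-i,s}(r-1)+\sum_{i=1}^sA_{t,s-i}(r-1)+1=A_{t,s}(r)-A_{t,s}(r-1)+1.
\]
If $r\ge2$, the value is the same when the inputs are restricted to any one length $n\ge r(s+1)+1$.
\end{theorem}

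The two expressions for $M$ agree because the three sets in \eqref{eq:slices} partition $\cE$.

For a nonzero $\bfd\in\ZZ^r$, a \emph{chain} is a maximal progression $\bfz,\bfz+\bfd,\ldots,\bfz+k\bfd$ contained in $\cE$, where $k\ge0$. The chains partition the finite set $\cE$. Let $\kappa(\bfd)$ be their number. A point $\bfz\in\cE$ lies in $\cE+\bfd$ exactly when $\bfz-\bfd\in\cE$, that is, when $\bfz$ is not the first point of its chain. Therefore
\begin{equation}\label{eq:chains}
|\cE\cap(\cE+\bfd)|=A_{t,s}(r)-\kappa(\bfd).
\end{equation}

\subsection{Lower bound}
Let $\bfd=\bfe_1$. Moving $z_1$ one step towards zero keeps a point $\bfz$ in $\cE$, so every chain contains exactly one point with $z_1=0$. Hence $\kappa(\bfd)=A_{t,s}(r-1)$. Take two inputs with the same run symbols and with run lengths $\bfu=(s+1,\ldots,s+1)$ and $\bfu+\bfd$. Equality holds in \eqref{eq:reduction}, so by \eqref{eq:chains} they share $M-1$ outputs. Thus $N_{t,s}(r)\ge M$.

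For inputs of length $n$, use $\bfd=\bfe_1-\bfe_2$ instead, and increase $u_2$ to $n-(r-1)(s+1)\ge s+2$. Then $\bfu$ and $\bfu+\bfd$ are both positive with sum $n$. The same argument applies, because a step towards $z_1=0$ still stays in $\cE$. Indeed, if $z_1>0$, subtracting $\bfd$ lowers $z_1^+$ by one, raises $z_2^+$ by at most one, and raises no negative part. If $z_1<0$, adding $\bfd$ lowers $z_1^-$ by one, raises $z_2^-$ by at most one, and raises no positive part.

\subsection{Upper bound}
Let $\bfd\ne\boldsymbol 0$ be arbitrary, and choose $j$ with $d_j\ne0$. The $j$-th coordinate is strictly monotone along a chain, so the $A_{t,s}(r-1)$ points of $\cE$ with $z_j=0$ lie in different chains. Hence $\kappa(\bfd)\ge A_{t,s}(r-1)$. By \eqref{eq:reduction} and \eqref{eq:chains}, two distinct inputs share at most $M-1$ outputs. Thus $N_{t,s}(r)\le M$, and Theorem~\ref{thm:main} is proved.\hfill$\blacksquare$

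\section{Reconstruction Algorithm}\label{sc:algorithm}
The upper bound in \cite{PCCV} also provides a decoder, which searches for run lengths compatible with the observed frequencies. The counts in \eqref{eq:slices} show that this search can be replaced by a single selection for each run.

\begin{proposition}\label{pr:decoder}
Let $\bfx\in J_r^*$ have run lengths $\bfu$, and let $\bfy_1,\ldots,\bfy_M\in\cB_{t,s}(\bfx)$ be distinct. For each $j\in[r]$, the $(L+1)$-th smallest of $\phi(\bfy_1)_j,\ldots,\phi(\bfy_M)_j$, counted with multiplicity, equals $u_j$.
\end{proposition}
\begin{IEEEproof}
The vectors $\phi(\bfy_i)-\bfu$ are distinct points of $\cE$. By \eqref{eq:slices}, at most $L$ of the listed numbers are smaller than $u_j$ and at most $R$ are larger. There are $M=L+R+1$ numbers, so the one of rank $L+1$ is neither smaller nor larger than $u_j$.
\end{IEEEproof}

The decoder copies the run symbols from $\bfy_1$ and selects each run length by Proposition~\ref{pr:decoder}. It takes the minimum when $s=0$, the maximum when $t=0$, and the median when $t=s$.

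\textit{Time Complexity.} An element of given rank among $M$ numbers can be found with $O(M)$ comparisons \cite{BFPRT}. The rank $L+1$ depends only on $t,s,r$. Once it is known, decoding takes one scan of the outputs and $O(Mr)$ further comparisons.

\section{Conclusion}
We have reproved the formula of Pham, Chee, Cai and Vu by counting chains in the error ball. Every nonzero translate misses at least as many points of the ball as a central slice contains, and a unit translate misses exactly that many. The numbers of points on the two sides of this slice also tell the receiver which order statistic recovers each run length.

\end{document}
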